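# IDENTIFYING HOW MANY HEADS AN ATTENTION LAYER NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attention heads are pruned, merged and substituted on the evidence of their attention rows, although rows do not determine the distance between two head outputs. We prove that they do determine the relative cost of the best replacement, up to a fixed power. We fix a query and measure error uniformly over all ways of masking, repeating and reweighting the keys. Suppose the pattern of a head lies at distance $\Delta$ from the linear span of $k$ other patterns. Then the best values on those patterns replace the head at between $\Delta^2/\mathrm{poly}(k)$ and $\Delta$ times the cost of removing it, whatever its own values are. This gives an Eckart–Young theorem for attention. Let $w_k$ be the error of the best rank-$k$ approximation to the $H$ patterns of a layer, each weighted by its removal cost. If the output projection is well conditioned, the least error of any $k$-head layer, with arbitrary rows and values, lies between $w_k^2$ and $w_k$ up to factors polynomial in $H$. For every layer, the least error with one head fewer lies in the same sense between $w_{H-1}^4$ and $w_{H-1}$. The exponents 1, 2 and 4 are optimal. These bounds assume no separation between heads and do not depend on the number of keys, the width or the size of the logits. When the rows are separated in Hilbert's projective metric, we also show that no compression beats removal of the smallest heads by more than a quasi-polynomial factor.

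## 1 INTRODUCTION

Heads with similar attention rows are commonly grouped together (Clark et al., 2019), and this similarity is used to reduce the number of attention maps that a model computes (Bhojanapalli et al., 2021). Anonymous (2026) showed that rows alone leave the distance between two head outputs undetermined, since each head writes through its own values. Someone who compresses a layer, however, may change the values of the heads that remain, and must preserve the output on more than one context. For example, the row $(\frac12,\frac12)$ is the average of $(\frac13,\frac23)$ and $(\frac23,\frac13)$, so on that context two heads can share the work of a third. If the second key occurs twice, the first row becomes $(\frac13,\frac23)$, while the average of the other two becomes $(0.35,0.65)$. Averaging now fails slightly. It is not evident whether other values, possibly very large ones, can repair the failure.

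Two questions follow. Can a choice of values make a head replaceable when its attention pattern is far from every combination of the available patterns? And which quantity determines the error of the best layer with $k$ heads, when its rows may be redesigned as well?

Four groups of results are nearest to ours. Anonymous (2026) gives the exact condition under which one specified substitution perturbs a layer less than removal, and notes that this comparison depends on the value coordinates of the checkpoint. Tran et al. (2025) and Kim & Kim (2026) prove that heads with distinct scores cannot cancel exactly, and the latter obtain local stability with a model-dependent constant. Rajaraman et al. (2026), Hsu (2026) and Yu et al. (2025) bound the number of heads needed for particular targets, such as parity and retrieval. Raikova (2026) certifies that a given head cannot be replaced on a fixed input by convex mixtures of heads with rank-one scores. To our knowledge, no earlier result characterizes the best $k$-head approximation error of a given layer.

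We distinguish the *row* of a head on one context from its *pattern*, which lists the rows that result from every reweighting of the keys. The row determines the pattern, so every statistic of patterns is a statistic of rows. We prove the following.

(i) *Identification.* The ratio of replacement cost to removal cost is determined, up to a square and a factor polynomial in the number of donor heads, by the distance from a pattern to the span of the donor patterns (Theorem 1). The proof rests on a dimension-free product inequality (Proposition 1).

(ii) *Compression.* A layer with a well-conditioned output projection is close to a $k$-head layer if and only if its weighted patterns are close to rank $k$. For the loss of one head this holds for every layer (Theorem 2). All exponents are optimal (Theorem 3).

(iii) *Geometry.* Hilbert's metric gives the cost of replacement by one donor within a factor of ten. For separated rows, removing the smallest heads is optimal up to a quasi-polynomial factor (Theorem 4).

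The results concern one query at a time. The lower bounds therefore also apply to approximation over all queries. The upper bounds mix heads with coefficients that may depend on the query, and Proposition 2 shows that Theorem 1 has no analogue without this freedom.

## 2 Setup

A row over $D\ge2$ keys, numbered from 0, is a point $p$ of the open simplex $\mathcal S^D$. A *perturbation* is a nonzero vector $c\in\mathbb R^D_{\ge0}$, and it acts by
$$(p\oplus c)_i=\frac{p_ic_i}{\langle p,c\rangle}.$$
It adds $\log c_i$ to the logit of key $i$ in every head. A zero entry masks a key, such as the sink, and an integer entry repeats it. The *pattern* of $p$ is the function $P_p(c)=p\oplus c$.

A *head* is a pair $(p,V)$, where the rows $v_i$ of $V$ are its projected values. Its output is $y(c)=V^\top P_p(c)$. A *layer* with $H$ heads is a function $F=\beta+\sum_{h=1}^Hy_h$, with a constant bias $\beta$. We measure outputs and combinations of patterns by
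$$\|F\|_{\rm out}=\sup_c\|F(c)\|_2,\qquad \|P\|_{\rm row}=\sup_c\|P(c)\|_1 .$$
If logits and values depend only on the query token and the key token, then $F(c)$ for integer $c$ is the output on a context with $c_i$ copies of token $i$. Since $F$ is continuous and unchanged by scaling $c$, the norm $\|F-G\|_{\rm out}$ is then the supremum of the error over all contexts on that vocabulary with the given query.

The *removal cost* of a head is the error of replacing it by the best constant,
$$N=\min_\beta\max_i\|v_i-\beta\|_2 .$$
For a list $Q=(q_1,\dots,q_k)$ of donor rows, the *replacement cost* and the *pattern defect* are
$$R(p,V\mid Q)=\inf_G\|y-G\|_{\rm out},\qquad \Delta(p\mid Q)=\min_{\lambda\in\mathbb R^k}\Big\|P_p-\sum_j\lambda_jP_{q_j}\Big\|_{\rm row},$$
where $G$ ranges over all layers with rows $Q$ and unrestricted values. In a layer, $N_h$ is the removal cost of head $h$ and $p_{-h}$ lists the other rows. Logarithms are natural, and
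$$K_M=16M^2\log(16M),\qquad A_M=8MK_M^2=O\big(M^5\log^2(2M)\big).$$

## 3 Identification of the replacement cost

**Theorem 1 (Identification of the replacement cost).** *Let $Q$ be any list of $k$ rows.*

(a) One head. *For every head $(p,V)$ with removal cost $N$,*
$$\frac{N\,\Delta(p\mid Q)^2}{A_{k+1}}\ \le\ R(p,V\mid Q)\ \le\ N\,\Delta(p\mid Q).$$

(b) A head inside a layer. *For every layer $F$ with $H$ heads, every layer $G$ with rows $Q$ and every $h$,*
$$\|F-G\|_{\rm out}\ \ge\ \frac{N_h\,\Delta(p_h\mid Q)^2\,\Delta(p_h\mid p_{-h})^2}{A_{H+k}^2}.$$

The upper bound gives donor $j$ the centred values of the head, multiplied by $\lambda_j$. The lower bound says that no other values improve on this by more than a square and a polynomial factor. In particular, if a single nonconstant value matrix can be moved from $p$ to $Q$ with relative error $\varepsilon$, then every value matrix can be moved with relative error $\sqrt{A_{k+1}\varepsilon}$. This is consistent with the non-identifiability theorem of Anonymous (2026), where the donor's values are given and cannot be chosen.

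The donors may have nearly equal rows and arbitrarily large values that almost cancel. The proof therefore cannot treat them as small errors, and must eliminate them exactly. We do this with test functions of the row.

A *probe* is a function $z_{b,c}(p)=\langle p,b\rangle/\langle p,c\rangle$ with $0\le b\le c$ and $c\ne0$. It is the share of attention that the part $b$ of the context $c$ receives. For $v\in\mathbb R^D$ and smooth $f$ on $\mathcal S^D$, put
$$\partial_vf(p)=\frac{d}{d\varepsilon}f(p\oplus e^{\varepsilon v})\Big|_{\varepsilon=0}.$$
A *jet on $M$ rows* is a linear functional of the form
$$\nu(f)=\sum_{h=1}^M\big(a_hf(p_h)+\partial_{v_h}f(p_h)\big),\qquad\text{with}\quad \|\nu\|=\sup_{z\text{ a probe}}|\nu(z)|<\infty .$$
By the Leibniz rule, $(g\nu)(f)=\nu(gf)$ defines a jet on the same rows for every smooth $g$.

**Proposition 1 (Product inequality).** *For every jet $\nu$ on $M$ rows and every probe $z$, we have $\|z\nu\|\le K_M\|\nu\|$.*

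The difference of two layers defines a jet, and this jet is small on probes when the layers are close. By Proposition 1 it is then small on products of a few probes. Duality supplies a combination $\phi$ of probes that vanishes on $Q$ and equals $\Delta(p\mid Q)$ at $p$. The square $\phi^2$ vanishes to second order on $Q$, so multiplying by it deletes the donors whatever their values are. Appendix A gives the details.

## 4 Whole layers and optimal compression

For a layer $F$ with $H$ heads and $1\le k<H$, define
$$E_k=\inf_{G\text{ with }k\text{ heads}}\|F-G\|_{\rm out},\qquad w_k=\inf_{\dim U\le k}\ \max_h\ \operatorname{dist}_{\rm row}\big(N_hP_{p_h},\,U\big).$$
The rows and values of $G$ are arbitrary. The space $U$ ranges over linear spaces of bounded $\mathbb R^D$-valued functions of $c$, so $w_k$ is the Kolmogorov width of the weighted patterns. It depends on the values only through the $H$ numbers $N_h$.

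We say that the heads have *$\kappa$-independent outputs* if, for each $h$, a linear map of norm at most $\kappa$ fixes the values of head $h$ and sends those of the other heads to zero. This holds whenever the concatenated output projection has full column rank, with $\kappa$ its condition number. The heads may still share unprojected values, as in grouped-query attention.

**Theorem 2 (Eckart–Young theorem for attention heads).** *Scale the layer so that $N_h\le1$ for all $h$.*

(a) Mixing. *Some layer that keeps $k$ of the original rows has error at most $(k+1)(H-k)\,w_k$.*

(b) Any number of heads. *If the outputs are $\kappa$-independent, then*
$$\frac{w_k^2}{\kappa A_{k+1}}\ \le\ E_k\ \le\ (k+1)(H-k)\,w_k .$$

(c) Any layer. *With no assumption on the values,*
$$\frac{w_{H-1}^4}{A_{2H-1}^2}\ \le\ E_{H-1}\ \le\ H\,w_{H-1}.$$

The nonconvex search over rows and values thus reduces, with polynomial loss, to a question of approximate linear dependence. If any $k$-head layer reaches error $\varepsilon$ in the setting of (b), then keeping $k$ existing rows and mixing values reaches $\mathrm{poly}(H)\sqrt{\kappa\varepsilon}$. Mixing can raise the rank of a value matrix. Among heads that share unprojected values it changes only their output projections.

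Part (b) needs a hypothesis on the values when $k\le H-2$, because two heads with equal rows and opposite values can both be deleted for free.

The width can be bounded below from a single context. Let $X$ be the matrix with rows $N_h(p_h\oplus c)$, for any one $c$. Evaluating the approximants at $c$ gives a matrix of rank at most $k$, so the Eckart–Young (1936) inequality gives
$$w_k\ \ge\ \sigma_{k+1}(X)/\sqrt H, \tag{1}$$
where $\sigma_{k+1}$ is the $(k+1)$-th singular value. Rows with the sink kept and rows with the sink masked both give valid lower bounds.

**Theorem 3 (Optimal exponents).** *There are families of layers on three keys, with removal costs in $[\frac13,1]$, that behave as follows as $\gamma\to0$.*

| heads | outputs | width | optimal error |
|---|---|---|---|
| 2 | orthogonal | $w_1\asymp\gamma$ | $E_1\asymp\gamma$ |
| 3 | orthogonal | $w_2\asymp\gamma$ | $E_2\asymp\gamma^2$ |
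| 3 | scalar | $w_2\asymp\gamma$ | $E_2\asymp\gamma^4$ |

*The first two families also contain heads with $\Delta\asymp\gamma$ and with $R\asymp\gamma$ and $R\asymp\gamma^2$, respectively. No exponent of $\Delta$ in Theorem 1(a), or of the width in Theorem 2, can therefore be improved.*

The last two families place logits at the vertices of a small triangle or pentagon, with values tangent to the circumscribed circle. The output of such a polygon approximates the integral of a gradient around a closed curve, which is zero. So values can gain a square over mixing, and Theorem 1(a) shows that they can gain no higher power.

**Proposition 2 (Values tied across queries).** *Let rows depend on the query, require the same values at all queries, and measure the largest error over queries. For every $n\geq 2$ there are finitely many heads and queries on three keys, with rows depending on $\gamma$, and a head with the following property as $\gamma\to0$. The other heads replace it with error $O(\gamma^{n})$ if its values are $(0,1,0)$, and only with error $\Omega(\gamma)$ if its values are $(0,0,1)$.*

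The two cases have the same rows and the same removal cost. With values tied in this way, no statistic of the rows determines the relative replacement cost up to a fixed power. Appendix B proves the results of this section.

## 5 Row geometry and removal

The defect and the width involve many rows at once, whereas heads are usually compared in pairs. The pairwise quantity that controls them is Hilbert's projective metric,
$$d_H(p,q)=\max_{i,j}\log\frac{p_iq_j}{p_jq_i}.$$

**Theorem 4 (Pairwise distances).** *There is an absolute constant $C$ such that the following hold.*

(a) One donor. *For every head $(p,V)$ and every row $q$,*
$$\tfrac15N\tanh\frac{d_H(p,q)}4\ \le\ R(p,V\mid q)\ \le\ 2N\tanh\frac{d_H(p,q)}4 .$$

(b) Separated rows. *If $H\ge2$ rows have pairwise Hilbert distances at least $\delta\in(0,1]$, then for every $a\in\mathbb R^H$,*
$$\Big\|\sum_ha_hP_{p_h}\Big\|_{\rm row}\ \ge\ e^{-C(\log H)^2/\delta}\,\|a\|_\infty .$$

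(c) Replacement versus removal. *For any layer with such rows, ordered so that $N_1\ge\dots\ge N_H$,*
$$e^{-C(\log H)^2/\delta}\,N_{k+1}\ \le\ E_k\ \le\ \sum_{h>k}N_h .$$

The upper bound in (c) is achieved by removing the smallest heads, and the lower bound covers every form of substitution, merging or retraining. The dependence on $1/\delta$ is necessary. With $n=\lfloor1/\delta\rfloor$, there are $n+1$ rows that are $\delta$-separated and one of which has defect at most $2(2/\pi)^n$ from the others. Every single donor then has relative cost at least a constant times $\delta$, while the donors together have cost exponentially small in $1/\delta$. Pairwise comparisons can therefore miss most of the redundancy that $w_k$ detects. The proofs are in Appendix C.

## 6 Related work

Importance scores rank single heads by their effect on the loss (Michel et al., 2019), whereas $E_k$ compares a layer with every smaller layer. Papamichalis & Ruane (2026) treat shared logit biases and masks as compositional operations on rows, and we use these operations to define the norms. Anonymous (2026) lists Hilbert's metric among the row geometries that are invariant under perturbation, and Theorem 4 ties it to outputs. The fact that attention is a rational function of token counts is used by Kim & Kim (2026) for interpolation, and by Rajaraman et al. (2026) and Hsu (2026) for degree bounds. We use it to obtain inequalities that are uniform in all parameters. Table 1 in Appendix D gives the origin of each tool.

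## 7 Conclusion

At a fixed query, the rows and one number per head determine, up to optimal powers, the cost of replacing a head and the error of the best smaller layer. The relevant property of the rows is approximate linear dependence of their patterns. The errors here are worst-case errors over contexts at the output of the attention layer, and we make no claim about mean error on natural text or about downstream loss. The polynomial factors are not optimized and are too large to give useful numerical certificates. We leave open whether $w_k$ can be approximated efficiently, and whether $(\log H)^2$ can be replaced by $\log H$ in Theorem 4.

# Appendix

**Roadmap.** Appendix A proves the product inequality and Theorem 1. Appendix B proves the results on layers, and Appendix C those on Hilbert's metric. Appendix C relies only on Appendix A. Appendix D records provenance.

## A Proofs for Section 3

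### A.1 Two inequalities for rational functions

Say that $r$ has *type $n$*, for $n\ge1$, if $r(t)=B(t)/\prod_{j=1}^n(t+y_j)$, where all $y_j>0$ and $B$ is a real polynomial of degree at most $n$. Repeated poles are allowed. Write $\|r\|=\sup_{t\ge0}|r(t)|$.

**Lemma 1.** *If $r$ has type $n$, then for $t>0$,*
$$|tr'(t)|\ \le\ \|r\|\sum_{j=1}^n\frac{\sqrt{ty_j}}{t+y_j}\ \le\ \frac n2\|r\|. \tag{2}$$
*If also $r(\infty)=0$, then*
$$\|r\|\ \le\ 8n\log(8n)\,\sup_{t>0}|tr'(t)|. \tag{3}$$

*Proof.* Inequality (2) is a known Bernstein inequality (Borwein et al., 1994), and we include the comparison argument. By scaling, it suffices to assume $\|r\|<1$ and prove the first bound with $\|r\|$ replaced by 1. Put
$$f(x)=r(x^2),\qquad \Theta(x)=2\sum_j\arctan(x/\sqrt{y_j}).$$
At $t=x^2$ we have $tr'(t)=xf'(x)/2$, and the sum in (2) equals $x\Theta'(x)/2$. So we must show $|f'|\le\Theta'$.

Suppose instead, after a change of sign, that $f'(x_0)>\Theta'(x_0)$. Choose a phase $\varphi$ such that $S=\sin(\Theta+\varphi)$ has $S(x_0)=f(x_0)$ and $S'(x_0)>0$. Since $e^{i\Theta}=\prod_j(\sqrt{y_j}+ix)^2/(x^2+y_j)$, the function $(f-S)\prod_j(x^2+y_j)$ is a polynomial of degree at most $2n$.

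On the circle $\mathbb R\cup\{\infty\}$, the function $S$ takes the values $\pm1$ alternately at $2n$ points. As $|f|<1$, the difference $f-S$ is nonzero at these points and has a zero on each of the $2n$ arcs between them. On the arc containing $x_0$ it starts positive, ends negative and crosses zero upward at $x_0$, so it has at least three zeros there. This gives at least $2n+1$ finite zeros, a contradiction.

For (3), let $W=\sup_t|tr'(t)|$. We may assume $W>0$ and $x=\|r\|/W>1$. The $j$-th summand in (2) is at most $e^{-|\log(t/y_j)|/2}$. Using $\min(W,\sum_j\alpha_j)\le\sum_j\min(W,\alpha_j)$ for $\alpha_j\ge0$, we get
$$\|r\|\le\int_0^\infty|tr'(t)|\frac{dt}t\le n\int_{\mathbb R}\min\big(W,\|r\|e^{-|u|/2}\big)\,du=4nW(1+\log x).$$
Since $1+\log x\le\log(8n)+x/(8n)$, this gives $x\le4n\log(8n)+x/2$. □

### A.2 Proof of Proposition 1

Let $z=z_{b',c'}$. We may assume $b'\ne0$. Fix another probe $z_{b,c}$. We must bound $\nu(z\,z_{b,c})$, which is the value at $t=0$ of
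$$r(t)=\nu\big(z\;z_{b,\,c+tc'}\big).$$
Row $h$ contributes to $r$ a polynomial of degree at most one, divided by $(\langle p_h,c\rangle+t\langle p_h,c'\rangle)^2$. Both inner products are positive. Hence $r$ has type $2M$ and $r(\infty)=0$.

Now fix $t>0$ and define, for $u\ge0$,
$$\tilde r(u)=\nu\big(z_{b,\;c+t(c'-b')+utb'}\big).$$
The argument of $\nu$ is a single probe, because $c'-b'\ge0$. Therefore $\|\tilde r\|\le\|\nu\|$. The function $\tilde r$ has type $2M$ for the same reason as $r$. Differentiating both functions gives
$$tr'(t)=-\nu\left(p\mapsto\frac{t\,\langle p,b\rangle\langle p,b'\rangle}{\langle p,c+tc'\rangle^2}\right)=\tilde r'(1).$$
By (2) applied to $\tilde r$, we have $|tr'(t)|\le M\|\nu\|$ for every $t>0$. By (3) applied to $r$, we have $|r(0)|\le16M\log(16M)\cdot M\|\nu\|$. □

### A.3 From layers to jets

A *contrast* is a convex combination of functions $2z-1$ with $z$ a probe.

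**Lemma 2.** *Let $f$ be a scalar layer with $M$ heads $(p_h,v_h)$, and let $\nu_f(g)=\sum_h\partial_{v_h}g(p_h)$. For contrasts $\phi_1,\dots,\phi_n$,*
$$|\nu_f(\phi_1\cdots\phi_n)|\ \le\ M(2K_M)^{n-1}\|f\|_{\rm out}.$$

*Proof.* If $b=0$ or $b=c$, the probe $z_{b,c}$ is constant and $\nu_f(z_{b,c})=0$. Otherwise $r(t)=f(c-b+tb)$ has type $M$ and $\|r\|\le\|f\|_{\rm out}$. Writing $p_hv_h$ for the entrywise product,
$$r'(1)=\sum_h\frac{\langle p_hv_h,b\rangle\langle p_h,c\rangle-\langle p_hv_h,c\rangle\langle p_h,b\rangle}{\langle p_h,c\rangle^2}=\nu_f(z_{b,c}).$$
By (2), $\|\nu_f\|\le\frac M2\|f\|_{\rm out}$.

The function $2z-1$ is the difference of the probes $z$ and $1-z$. For every contrast $\phi$ and every jet $\nu$ on $M$ rows, it follows that $|\nu(\phi)|\le2\|\nu\|$ and, by Proposition 1, that $\|\phi\nu\|\le2K_M\|\nu\|$. Apply the second inequality $n-1$ times and the first once. □

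**Lemma 3.** *There is a contrast $\phi$ that vanishes on $Q$ and has $\phi(p)=\Delta(p\mid Q)$.*

*Proof.* The functions $2z_{b,c}-1$ are exactly the functions $p\mapsto\sum_i\epsilon_i(p\oplus c)_i$ with $|\epsilon_i|\le1$. We may normalize $c$ to lie in the closed simplex. Hence the set $Z$ of vectors $(\phi(p),\phi(q_1),\dots,\phi(q_k))$, over all contrasts $\phi$, is compact and convex, and it contains 0. By the duality of $\ell_1$ and $\ell_\infty$ and the minimax theorem,
$$\Delta(p\mid Q)=\inf_\lambda\max_{\zeta\in Z}\Big(\zeta_0-\sum_j\lambda_j\zeta_j\Big)=\max\{\zeta_0:\zeta\in Z,\ \zeta_1=\dots=\zeta_k=0\}.\qquad\square$$

### A.4 Proof of Theorem 1

*Upper bound in (a).* Choose $\beta$ such that the rows of $V_0=V-\mathbf 1\beta^\top$ have norm at most $N$, and choose $\lambda$ attaining $\Delta(p\mid Q)$. The layer $G=\beta+\sum_j\lambda_jV_0^\top P_{q_j}$ satisfies $y-G=V_0^\top(P_p-\sum_j\lambda_jP_{q_j})$, which has norm at most $N\Delta(p\mid Q)$.

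*Lower bound in (a).* Assume $N>0$. Some key $i$ has $\|v_i-v_0\|_2\ge N$, since otherwise $v_0$ would be a better centre. Let $u$ be the unit vector along $v_i-v_0$, and define
$$\psi(x)=\tanh\Big(\frac12\log\frac{x_i\,p_0}{x_0\,p_i}\Big),\qquad x\in\mathcal S^D .$$
This is the contrast $2z_{b,c}-1$ with $b=e_i/p_i$ and $c=b+e_0/p_0$. It satisfies
$$\psi(p)=0,\qquad \partial_{Vu}\psi(p)=\tfrac12\|v_i-v_0\|_2\ge N/2 .$$
Let $G$ be any layer with rows $Q$. Then $f=\langle u,y-G\rangle$ is a scalar layer with $M=k+1$ heads. Take $\phi$ from Lemma 3. All first derivatives of $\phi^2\psi$ vanish on $Q$, so only the head $(p,Vu)$ contributes to $\nu_f(\phi^2\psi)$. By Lemma 2,
$$\tfrac12N\Delta(p\mid Q)^2\le\nu_f(\phi^2\psi)\le4MK_M^2\,\|y-G\|_{\rm out}.$$

*Part (b).* Construct $u$, $\psi$ and $\phi$ as above for head $h$. Let $\chi$ be the contrast of Lemma 3 for $p_h$ and the list $p_{-h}$. The scalar layer $f=\langle u,F-G\rangle$ has $M=H+k$ heads, and only head $h$ contributes to $\nu_f(\phi^2\chi^2\psi)$. Thus
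$$\tfrac12N_h\,\Delta(p_h\mid Q)^2\Delta(p_h\mid p_{-h})^2\le16MK_M^4\,\|F-G\|_{\rm out},$$
and $32MK_M^4\le A_M^2$. □

## B Proofs for Section 4

### B.1 Proof of Theorem 2

*(a)* Fix $w>w_k$. Choose functions $u_1,\dots,u_H$ in a space of dimension at most $k$ with $\|N_hP_{p_h}-u_h\|_{\rm row}\le w$. Among the $u_h$, choose a basis $(u_j)_{j\in J}$ of their span with the largest absolute determinant. By Cramer's rule, $u_h=\sum_{j\in J}\lambda_{hj}u_j$ with $|\lambda_{hj}|\le1$. Therefore
$$N_h\,\Delta\big(p_h\mid(p_j)_{j\in J}\big)\le\Big\|N_hP_{p_h}-\sum_{j\in J}\lambda_{hj}N_jP_{p_j}\Big\|_{\rm row}\le(k+1)w .$$
Enlarge $J$ to size $k$, which cannot increase a defect. There are finitely many sets $J$, so one of them gives $N_h\Delta\le(k+1)w_k$ for all $h$. Move each of the other $H-k$ heads onto the rows in $J$ by the construction in A.4, and add the resulting values to those of the retained heads. The errors add to at most $(k+1)(H-k)w_k$. This also proves the upper bounds in (b) and (c).

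*(b)* Let $G$ have $k$ heads, with rows $Q$. Their patterns span a space of dimension at most $k$, so some head $h$ satisfies
$$N_h\,\Delta(p_h\mid Q)\ge w_k. \tag{4}$$
Let $\Pi$ be the linear map that isolates head $h$. Then $\Pi(F-G)=y_h-G'$ for a layer $G'$ with rows $Q$. Theorem 1(a) and $N_h\le1$ give
$$\kappa\|F-G\|_{\rm out}\ge N_h\Delta(p_h\mid Q)^2/A_{k+1}\ge w_k^2/A_{k+1}.$$

*(c)* Take $k=H-1$ and $h$ as in (4). The patterns of $p_{-h}$ span a space of dimension at most $H-1$ that contains every weighted pattern except possibly that of $h$. Hence $N_h\Delta(p_h\mid p_{-h})\ge w_{H-1}$. Insert this and (4) into Theorem 1(b), and use $N_h\le1$. □

### B.2 Proof of Theorem 3

For the first family, take two heads with orthogonal outputs, unit removal costs and rows $p,q$ at Hilbert distance $\gamma$. Every row is at distance at least $\gamma/2$ from one of them. Projecting on the output of that head and using Theorem 4(a) gives $E_1\gtrsim\gamma$. Inequality (6) below gives $w_1\lesssim\gamma$, and $E_1\le2w_1$. Similarly, $\gamma\lesssim R\le\Delta(p\mid q)\lesssim\gamma$.

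For the other families, let $x\in\mathbb R^2$ and put
$$p(x)\propto(1,e^{x_1},e^{x_2}),\qquad \Lambda_c(x)=\log(c_0+c_1e^{x_1}+c_2e^{x_2}).$$
The head with row $p(x)$ and scalar values $(0,t_1,t_2)$ has output $t\cdot\nabla\Lambda_c(x)$, and we call $t$ its *direction*. Every derivative of $\Lambda_c$ of positive order is a fixed polynomial in the entries of $p(x)\oplus c$. It is therefore bounded uniformly in $x$ and $c$.

For $n\in\{3,5\}$ and $\theta_j=2\pi j/n$, let $y_j$ be the head with
$$x^{(j)}=\gamma(\cos\theta_j,\sin\theta_j),\qquad t^{(j)}=(-\sin\theta_j,\cos\theta_j).$$
Its removal cost lies in $[2^{-3/2},1]$. Let $T$ be the Taylor polynomial of $\Lambda_c$ at 0 of degree $n-1$, and put $g(\theta)=T(\gamma\cos\theta,\gamma\sin\theta)$. Then $y_j(c)=g'(\theta_j)/\gamma+O(\gamma^{n-1})$, uniformly in $c$. The function $g'$ is a trigonometric polynomial of degree less than $n$ with no constant term, so $\sum_jg'(\theta_j)=0$. Hence
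$$\Big\|\sum_{j=0}^{n-1}y_j\Big\|_{\rm out}=O(\gamma^{n-1}). \tag{5}$$

Consider the heads $j=0,1,2$. Their patterns lie within $O(\gamma)$ of $P_{p(0)}$, so $w_2$ and each defect from the other two are $O(\gamma)$. For the reverse bounds, expand
$$\sum_{j=0}^2a_j\,p(x^{(j)})=\Big(\sum_ja_j\Big)p(0)+\nabla p(0)\sum_ja_jx^{(j)}+O(\gamma^2\|a\|).$$
The vectors $p(0)$, $\partial_1p(0)$ and $\partial_2p(0)$ are linearly independent, and the three points $x^{(j)}/\gamma$ are fixed and not collinear. The left side therefore has norm $\gtrsim\gamma\|a\|$. So each defect is $\asymp\gamma$, and $w_2\asymp\gamma$ by (1).

For $n=3$, (5) replaces $y_0$ by $-y_1-y_2$ with error $O(\gamma^2)$. Now let the three heads write into three orthogonal coordinates, and make this replacement in the coordinate of head 0. The result uses two rows, so $E_2=O(\gamma^2)$.

For $n=5$, take $F=y_0+y_1+y_2$ and $G=-y_3-y_4$. Then $E_2=O(\gamma^4)$ by (5). The matching lower bounds follow from Theorems 1 and 2. □

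### B.3 Proof of Proposition 2

Use the notation of B.2. Constants may depend on $n$. By solving a Vandermonde system, choose integers $a_0,\dots,a_n$ and $L>0$ such that $\sum_ja_jj^l$ equals $L$ for $l=1$ and 0 for every other $l\in\{0,\dots,n\}$.

There are two families of heads. For each $j$, each family contains $|a_j|$ heads $h$ with sign $s_h=\operatorname{sign}a_j$. At the main query these heads have row $p(0,j\gamma)$ in the first family and $p(j\gamma,0)$ in the second. For each pair of heads with opposite signs in one family, add a query at which these two have row $p(1,1)$ and all other heads have row $p(0,0)$. The target is a head of the first family with positive sign.

Give the heads of the first family the directions $s_he_1$, and those of the second $-s_he_2$. At the added queries the total output is zero, since $\sum_ja_j=0$. At the main query it is
$$L\gamma\,(\partial_2\partial_1-\partial_1\partial_2)\Lambda_c(0)+O(\gamma^{n+1})=O(\gamma^{n+1}).$$
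So the target with direction $e_1$ is replaced by the negatives of the other heads, with the claimed error.

Now give the target the direction $e_2$. Suppose that directions $t_h$ for the other heads and a bias $\beta$ make the total output at most $\eta$ in norm at every query. Constant parts of the values are absorbed in $\beta$. The five functions $1$, $\partial_i\Lambda_c(0,0)$ and $\partial_i\Lambda_c(1,1)$ of $c$, for $i=1,2$, are linearly independent, as one sees from perturbations supported on $\{0,i\}$. The added queries therefore force $t_h+t_{h'}=O(\eta)$ for each pair.

Both signs occur in each family. It follows that $t_h=s_he_2+O(\eta)$ in the first family and $t_h=s_ht+O(\eta)$ in the second, for some $t\in\mathbb R^2$. The main query then gives, uniformly in $c$,
$$\beta+L\gamma\big(\partial_2^2+t_1\partial_1^2+t_2\partial_1\partial_2\big)\Lambda_c(0)=O\big(\eta+\gamma^2(1+\|t\|)\big).$$
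With $\pi=p(0)\oplus c$, the functions that appear on the left are $1$, $\pi_2-\pi_2^2$, $\pi_1-\pi_1^2$ and $-\pi_1\pi_2$. They are linearly independent on the simplex, so the left side has norm $\gtrsim\gamma(1+\|t\|)$. For small $\gamma$ this forces $\eta\gtrsim\gamma$. □

## C Proofs for Section 5

Write $\sigma(x)=1/(1+e^{-x})$.

### C.1 (a) One donor

Put $d=d_H(p,q)$ and $\tau=\tanh(d/4)$. We use the identity $\sup_x(\sigma(x+s)-\sigma(x))=\tanh(s/4)$ for $s\ge0$. The log-odds of a set of keys under $p\oplus c$ and under $q\oplus c$, when finite, differ by at most $d$. Hence
$$\|P_p-P_q\|_{\rm row}\le2\tau, \tag{6}$$
and Theorem 1(a) gives the upper bound.

For the lower bound, assume $d>0$, and suppose that values $v_i'$ on the row $q$, with the bias absorbed, achieve error $\varepsilon$. Taking $c=e_i$ gives $\|v'_i-v_i\|_2\le\varepsilon$. Therefore $\|V^\top(P_p-P_q)\|_{\rm out}\le2\varepsilon$. With $\ell_i=\log(p_i/q_i)$, perturbations supported on two keys give
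$$\|v_i-v_j\|_2\,\tanh(|\ell_i-\ell_j|/4)\le2\varepsilon\qquad\text{for all }i,j.$$
Let $i$ maximize $\ell$ and let $j$ minimize it. Then $\|v_i-v_j\|_2\le2\varepsilon/\tau$. Every $\ell_m$ is at distance at least $d/2$ from $\ell_i$ or from $\ell_j$, and $\tanh(d/8)\ge\tau/2$. So every $v_m$ lies within $4\varepsilon/\tau$ of $v_i$ or $v_j$, and hence within $5\varepsilon/\tau$ of their midpoint. Thus $N\le5\varepsilon/\tau$. □

### C.2 (b) Separated rows

Let $\|a\|_\infty=1$, and let $\mu(f)=\sum_ha_hf(p_h)$. This jet satisfies $\|\mu\|\le\|\sum_ha_hP_{p_h}\|_{\rm row}$. Put
$$n=\lceil6\log(2H)\rceil,\qquad g(x)=\Big(\frac{\sin(4x/\delta)}{4x/\delta}\Big)^2 .$$
Then $0\le g\le1$, $g(0)=1$, and $g(x)\le\frac14$ for $|x|\ge\delta/2$. A *bump* is a function $p\mapsto g(\log(p_i/p_j)-x_0)$ with $i\ne j$.

*Step 1: the $n$-th power of a bump is an integral of probes.* The function $m=g^n$ is entire of exponential type $8n/\delta$, and $\int|m|\le\int g=\pi\delta/4\le1$. Put
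$$\rho(\theta)=\frac{m(\theta+i\pi)-m(\theta-i\pi)}{2\pi i}.$$
The Plancherel–Pólya inequality states that $\int|m(x+iy)|\,dx\le e^{s|y|}\int|m(x)|\,dx$ for an integrable entire function of type $s$ (Boas, 1954, Section 6.7). It gives $\int|\rho|\le e^{8\pi n/\delta}$.

The Fourier transforms of $\rho$ and $\sigma'$ are $i\hat m(\xi)\sinh(\pi\xi)/\pi$ and $\pi\xi/\sinh(\pi\xi)$. Hence $\rho*\sigma'=m'$. Since $\rho*\sigma$ and $m$ both vanish at $-\infty$, we have $m=\rho*\sigma$. Each function $\sigma(\log(p_i/p_j)-\theta)=p_i/(p_i+e^\theta p_j)$ is a probe. By Proposition 1, multiplying a jet on $H$ rows by the $n$-th power of a bump therefore increases its norm by a factor of at most $K_He^{8\pi n/\delta}$.

*Step 2: a short product of bumps isolates one row.* Start with the function $W=1$, and call $|a_h|^{1/n}W(p_h)$ the score of $h$. Repeat the following round while the second largest score is at least $\frac56$ of the largest.

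Let $h$ and $h'$ have the two largest scores. Choose keys $i,j$ for which the log-ratios of $p_h$ and $p_{h'}$ differ by at least $\delta$. Consider the two bumps centred at these log-ratios. Their sum is at most $\frac54$ everywhere. Multiply $W$ by the one that makes $\sum_lW(p_l)$ smaller.

Each round multiplies $\sum_lW(p_l)$ by at most $\frac58$. It leaves one of the two top scores unchanged, so it multiplies the largest score by at least $\frac56$. A score never exceeds $\sum_lW(p_l)$. After $T$ rounds we therefore have $(5/6)^T\le H(5/8)^T$, and the process stops with $T\le4\log H$.

*Step 3: conclusion.* At the end, the largest score $s$ is at least $(5/6)^T$, and all other scores are below $\frac56s$. Since $(5/6)^n\le1/(2H)$,
$$|\mu(W^n)|\ge s^n\big(1-H(5/6)^n\big)\ge\tfrac12(5/6)^{nT}.$$
The constant 1 is a probe, so Step 1 gives
$$|\mu(W^n)|\le\|W^n\mu\|\le\big(K_He^{8\pi n/\delta}\big)^T\|\mu\| .$$
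As $n$, $T$ and $\log K_H$ are all $O(\log H)$, the claim follows. □

### C.3 (c) Replacement versus removal

Removing the heads $h>k$ gives the upper bound. For the lower bound, let $\eta$ be the constant factor in (b). Then $\Delta(p_h\mid p_{-h})\ge\eta$ for every $h$.

Let $G$ have $k$ heads, with rows $Q$. For $h\le k+1$, let $u_h$ be a nearest point to $P_{p_h}$ in the span of the patterns of $Q$. There is a relation $\sum_{h\le k+1}a_hu_h=0$ with $\|a\|_\infty=1$. Hence
$$\eta\le\Big\|\sum_{h\le k+1}a_h(P_{p_h}-u_h)\Big\|_{\rm row}\le\sum_{h\le k+1}\Delta(p_h\mid Q).$$
Some $h\le k+1$ therefore has $\Delta(p_h\mid Q)\ge\eta/H$. Theorem 1(b) gives $\|F-G\|_{\rm out}\ge N_{k+1}\eta^4/(H^2A_{2H}^2)$, which is the claim after enlarging $C$. □

*The dependence on $\delta$.* Let $n=\lfloor1/\delta\rfloor$, and take $p_j\propto(1,e^{j\delta})$ for $0\le j\le n$. These rows are $\delta$-separated. Since $|\sigma|\le1$ on the strip $|\operatorname{Im}x|\le\pi/2$, Cauchy's estimate gives $|\sigma^{(n)}|\le n!\,(2/\pi)^n$ on the real line. The $n$-th finite difference of the patterns thus satisfies
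$$\Delta(p_0\mid p_1,\dots,p_n)\le\Big\|\sum_{j=0}^n(-1)^j\binom njP_{p_j}\Big\|_{\rm row}\le2\delta^nn!\,(2/\pi)^n\le2(2/\pi)^n .$$

## D Provenance

Table 1: Origin of the results and tools.

| result or tool | status |
|---|---|
| fixed rows, projected values, substitution against removal | setting and question of Anonymous (2026) |
| exact independence of distinct heads | known (Tran et al., 2025; Kim & Kim, 2026) |
| rational Bernstein inequality (2) | classical (Borwein et al., 1994), with (3) derived from it here |
| product inequality (Proposition 1) | new, using the identity behind Feynman's parametrization of a product of reciprocals |
| squared test functions that vanish on a competitor's support | standard for moment problems (see Wu & Yang, 2020) |
| selection by largest determinant | classical (see Goreinov & Tyrtyshnikov, 2001) |
| the coefficient $\tanh(d_H/4)$ and inequality (6) | known (Birkhoff, 1957; Cohen & Fausti, 2023) |
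| Steps 1 and 2 of C.2 | Stieltjes inversion, and a soft version of the halving argument of Wigderson & Yehudayoff (2016) |
| Theorems 1 to 4 and Proposition 2 | new |
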